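# VOTES WITHOUT EXPERTS

Claude

*Autonomous unpublished manuscript*

## In a dominated model, one randomized p-value is maximin at all levels up to the sharp factor $e$

**Abstract.** Optimal tests of composite hypotheses at different levels need not be nested, so they need not come from a p-value. We prove that in every dominated model, for any null and any alternative, some randomized p-value has at level $e\alpha$ at least the maximin power of level $\alpha$, for all $\alpha$ at once. Another keeps the levels and multiplies the minimax type II error by at most $e$. No smaller universal constant works in either statement. For nested null hypotheses and a fixed alternative, a factor $e$ on each error gives p-values that are also monotone in the hypothesis, and neither factor can be replaced by $1$. For nonrandomized tests and p-values the sharp level factor is $4$. If exact uniformity is required, no constant suffices.

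### CONTENTS

1–INTRODUCTION.

2–VOTES OF TESTS OF DIFFERENT LEVELS. 2.1 Definitions. 2.2 Logarithmic vote. 2.3 Finite ballots.

3–CHOICE BETWEEN TWO ARBITRARY HYPOTHESES. 3.1 Nearly maximin p-values. 3.2 Sharpness of the constant. 3.3 Example.

4–COMPATIBLE VOTES ON NESTED HYPOTHESES. 4.1 One level. 4.2 All levels.

5–TWO FURTHER REQUIREMENTS. 5.1 No randomization. 5.2 Exact uniformity.

ANNEX.

BIBLIOGRAPHY.

## 1–INTRODUCTION.

The theory of optimal tests fixes a level and looks for the best test at that level. A scientific report gives one number, the p-value, which answers for all levels together. The two agree only if the optimal tests are nested: an observation rejected at 1% must also be rejected at 5%.

Morel [Mor.] reads the p-value as the result of a vote among good decision rules, which he calls experts. When the hypotheses are stable, meaning that all likelihood ratios between them are monotone in one statistic, the experts are ordered and their vote is a mid-p-value. In monotone likelihood ratio models, under continuity conditions, the votes on different one-sided hypotheses are compatible and define a distribution on the parameter space. Outside this setting the voters may be missing. Two-sided hypotheses, for instance, generally have only trivial experts.

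The other classical sources of optimal p-values also depend on structure. Conditioning gives nested optimal unbiased tests in exponential families (cf. [LehR], [SchH]). Hypotheses defined by 2-alternating capacities have one least favourable pair for all levels (cf. [HubS]).

Without such structure, optimality and nestedness can conflict. Miles and Chambaz [MilC] exhibit an observation that their minimax test of no mediation rejects at level $1/3$ and accepts at level $1/2$. As a tentative p-value they propose the proportion of levels at which the test accepts. The shortest exact binomial intervals are not nested either (cf. [Bla.]).

The obvious repairs fail. Take $N$ disjoint rejection regions whose levels are increasing but nearly equal. Reporting the first level that rejects multiplies the type I error by about $N$. Reporting the level beyond which all the tests reject discards every region but the last.

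We ask how much must be lost, in the worst case, by reporting a p-value. We know of no earlier bound valid for all hypotheses. Our method is to let the optimal tests vote although they are not ordered, the test of level $a$ receiving the weight $da/a$.

Section 3 contains the main result. In any dominated model there is a randomized p-value whose test at level $e\alpha$ has at least the maximin power of level $\alpha$, for every $\alpha$. No smaller universal constant is possible, by any construction, even for a simple null. One may instead keep the levels and multiply the type II error by $e$. This too is sharp, even for a simple alternative.

Section 4 turns to compatibility, again in an arbitrary dominated model and against a fixed alternative. At one level, making the tests of nested hypotheses compatible costs the sharp factor $e$ in type II error. Compatibility at all levels is obtained with a factor $e$ on each error. Neither factor can be replaced by $1$, however large the other is allowed to be.

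Section 5 shows that both randomization and some conservativeness are needed. Without the first, the level factor becomes $4$. Without the second, there is no constant.

The numerical problem behind the constants is known in computer science as online bidding. Its randomized and deterministic ratios $e$ and $4$, the geometric strategies that attain them, and the duality method for the lower bound are presented in [ChrK]. We reprove these facts in the form that we need. What we add is the reduction, in both directions, between that problem and the construction of p-values, together with the results on compatibility and uniformity. The validity of our vote is an instance of the randomized Markov inequality (cf. [RamM]). A factor $e$ also appears in the different problem of merging p-values by their geometric mean (cf. [VovW]).

Our lower bounds use finite sample spaces, with one of the two errors small. A particular model may cost less than $e$. We do not determine the best level factor for a simple alternative, nor all the attainable pairs of factors in Section 4.2.

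## 2–VOTES OF TESTS OF DIFFERENT LEVELS.

### 2.1 DEFINITIONS.

A *test* on $(\Omega,\mathcal A)$ is a measurable function $\phi:\Omega\to[0,1]$, the probability of rejecting. It has *level* $\alpha$ on a set $H$ of laws if $E_P\phi\le\alpha$ for all $P\in H$.

**Definition 2.1.1**

> A *p-value* for $H$ is a measurable function $p:\Omega\times[0,1]\to[0,1]$ such that $P(p\le\alpha)\le\alpha$ for all $P\in H$ and $\alpha\ge0$. In such probabilities the second argument is an independent uniform variable $U$. The *test of $p$ at level $\alpha$* is $\omega\mapsto\mathrm{Prob}(p(\omega,U)\le\alpha)$.
>
> A *chain* for $H$ is a family of tests $(\psi_\alpha)_{0<\alpha<1}$, pointwise nondecreasing in $\alpha$, in which $\psi_\alpha$ has level $\alpha$.

The tests of a p-value form a chain. Conversely, given a chain, put
$$p(\omega,u)=\inf\{\alpha\in\mathbb Q\cap(0,1):u<\psi_\alpha(\omega)\},\qquad\inf\emptyset=1.\tag{1}$$
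For $0<\alpha<\alpha'<1$ we have
$$\{u<\psi_\alpha\}\subset\{p\le\alpha\}\subset\{u<\psi_{\alpha'}\}.$$
So $p$ is a p-value, and $Q(p\le\alpha)\ge E_Q\psi_\alpha$ for every law $Q$. A larger chain gives a smaller p-value. It is therefore enough to construct chains.

The average $\int_0^1p(\omega,u)\,du$ is the proportion of the chain that accepts $H$. For the Neyman–Pearson chain of two equivalent laws it is the mid-p-value, which is Morel's vote.

### 2.2 LOGARITHMIC VOTE.

We begin with the construction itself. It requires no assumption on the model and no knowledge of the alternative.

**Proposition 2.2.1**

> For $0<a<1$ let $\phi_a$ be a test of level $a$ on $H$, jointly measurable in $(a,\omega)$. Then
> $$\psi_\alpha=\min\Big(1,\int_0^\alpha\phi_a\,\frac{da}a\Big)$$
> is a chain for $H$. For every law $Q$ and every $\alpha\in(0,1)$,
> $$E_Q\psi_\alpha\ \ge\ \int_{\alpha/e}^{\alpha}E_Q\phi_a\,\frac{da}a.$$

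**Proof**

The family is nondecreasing. For $P\in H$, Fubini's theorem gives $E_P\psi_\alpha\le\int_0^\alpha a\,da/a=\alpha$.

The measure $da/a$ has mass one on $[\alpha/e,\alpha]$. Hence $\int_{\alpha/e}^\alpha\phi_a\,da/a$ is at most each of the two terms in the minimum. It remains to take expectations. ∎

Thus, at every alternative where the power of $\phi_a$ is nondecreasing in $a$, the resulting p-value at level $e\alpha$ is at least as powerful as $\phi_\alpha$.

The proposition also applies to any jointly measurable family of confidence regions $R_a$ of coverage at least $1-a$. Take $\phi_a=\mathbf 1\{\theta\notin R_a\}$ for each $\theta$. The randomized regions $\{\theta:p_\theta>\alpha\}$ are nested and have coverage at least $1-\alpha$. By Fubini's theorem, their mean volume is at most the average, for $da/a$ on $[\alpha/e,\alpha]$, of the mean volumes of the $R_a$.

### 2.3 FINITE BALLOTS.

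We shall need a finite version, in which the weights can be optimized and the two errors can exchange roles.

**Definition 2.3.1**

> Let $0\le a_1\le\dots\le a_N$. A *ballot* is a list of probability vectors $v^1,\dots,v^N$ on $\{1,\dots,N\}$, with $v^t$ carried by $\{t,\dots,N\}$. Its *cost at step $t$* is
> $$\kappa_t=\sum_i a_i\max_{s\le t}v^s_i.$$
> When $0<a_1<\dots<a_N$, we write $\Gamma(a)$ for the minimum over all ballots of $\max_t\kappa_t/a_t$.

The minimum exists by compactness. It is the value of a linear program and depends only on the ratios of the $a_i$.

**Proposition 2.3.1**

> i) There is a ballot, depending only on $a$, with $\kappa_t\le e\,a_t$ for all $t$.
>
> ii) Given a ballot and tests $\phi_1,\dots,\phi_N$, put
> $$\psi_t=\max_{s\le t}\sum_i v^s_i\phi_i.$$
> These tests are nondecreasing in $t$ and in each $\phi_i$. For every law $Q$ we have $E_Q\psi_t\ge\min_{i\ge t}E_Q\phi_i$. If $E_P\phi_i\le a_i$ for all $i$, then $E_P\psi_t\le\kappa_t$.

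**Proof**

i) Put $I_i=[a_i,a_{i+1})$, with $a_{N+1}=\infty$. If $a_t=0$, let $v^t$ be the unit mass at $t$. Otherwise let
$$v^t_i=\int_{I_i\cap[a_t,\,ea_t]}\frac{da}a.$$
This is a probability vector carried by $\{t,\dots,N\}$. For $s\le t$, the product $a_iv_i^s$ is at most the length of $I_i\cap[0,ea_t]$. These lengths add up to at most $ea_t$.

ii) Monotonicity is clear. The two bounds follow from
$$\sum_iv_i^t\phi_i\ \le\ \psi_t\ \le\ \sum_i\Big(\max_{s\le t}v_i^s\Big)\phi_i.\qquad∎$$

The next proposition will be applied to the rejection probabilities of an arbitrary p-value.

**Proposition 2.3.2**

> i) Let $0<a_1<\dots<a_N$. Suppose that vectors $0\le x^1\le\dots\le x^N$ of $\mathbb R^N$ satisfy, for all $t$,
> $$\sum_{i\ge t}x_i^t\ge\gamma>0,\qquad\sum_ia_ix_i^t\le Ca_t.$$
> Then $C\ge\gamma\,\Gamma(a)$.
>
> ii) For $r>1$,
> $$\Gamma(r,r^2,\dots,r^N)\ \ge\ \frac{e\,N\log r}{N(r-1)+1}.$$
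> Consequently $\sup_a\Gamma(a)=e$.

**Proof**

i) Restrict $x^t$ to $\{t,\dots,N\}$ and normalize it. We obtain a ballot with $v^s\le x^s/\gamma\le x^t/\gamma$ for $s\le t$. Hence $\kappa_t\le Ca_t/\gamma$.

ii) Put $a_t=r^t$ for $0\le t\le N$, and take a ballot with $\kappa_t\le Ca_t$. Let $x^t=\max_{s\le t}v^s$, $x^0=0$, $\kappa_0=0$ and $d^s=x^s-x^{s-1}\ge0$.

For each $t$ we have $\sum_{s\le t\le i}d_i^s\ge1$. Summing over $t$ gives
$$N\le\sum_{s\le i}(i-s+1)\,d_i^s.$$
The inequality $e\log y\le y$, applied to $y=a_i/a_{s-1}$, gives $e(i-s+1)\log r\le a_i/a_{s-1}$. Therefore
$$eN\log r\ \le\ \sum_{s=1}^N\frac{\kappa_s-\kappa_{s-1}}{a_{s-1}}
=\sum_{s=1}^N\kappa_s\Big(\frac1{a_{s-1}}-\frac1{a_s}\Big)+\frac{\kappa_N}{a_N}
\ \le\ C\big(N(r-1)+1\big).$$
With $r=1+N^{-1/2}$ the lower bound tends to $e$. The upper bound $\Gamma\le e$ is Proposition 2.3.1. ∎

**Example.** For the levels 1%, 5% and 10% we have $\Gamma(1,5,10)=45/31$. The ballot
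$$v^1=\tfrac1{62}(55,7,0),\qquad v^2=\tfrac1{62}(0,45,17),\qquad v^3=(0,0,1)$$
attains this value. For any ballot, write $x=v^1_1$ and $y=v^2_3$. Then $\kappa_1\ge5-4x$, $\kappa_2\ge x+5+5y$ and $\kappa_3\ge x+15-5y$. Hence $\kappa_1+2\kappa_2+2\kappa_3\ge45$, which proves optimality. A user interested only in these three levels never needs a factor above $1.46$.

## 3–CHOICE BETWEEN TWO ARBITRARY HYPOTHESES.

### 3.1 NEARLY MAXIMIN p-VALUES.

In Sections 3 and 4 the model is *dominated*: all its laws have densities with respect to one $\sigma$-finite measure $\mu$, and $\mathcal A$ is completed for $\mu$. This assumption serves only to pass from finitely many constraints to all of them (see the Annex).

**Definition 3.1.1**

> Let $H$ and $K$ be nonempty sets of laws. The *maximin power* at level $\alpha$ is
> $$\beta(\alpha)=\sup\Big\{\inf_{Q\in K}E_Q\phi:\ \phi\text{ has level }\alpha\text{ on }H\Big\}.$$

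The function $\beta$ is nondecreasing, and the supremum is attained by the Annex. When $K$ has one element, $\beta(\alpha)$ is the power of the most powerful test. Taking this element to be a mixture covers weighted average power.

The third part of the next proposition concerns the separation criterion of nonparametric testing (cf. [IngS]). There the power is fixed, and the set of detectable alternatives grows with the level.

**Proposition 3.1.1**

> In a dominated model, let $H$ and $K$ be arbitrary nonempty hypotheses.
>
> i) There is a p-value for $H$ such that, for all $Q\in K$ and $0<\alpha<1$,
> $$Q(p\le\alpha)\ \ge\ \int_{\alpha/e}^\alpha\beta(a)\,\frac{da}a.$$
> In particular,
> $$Q(p\le e\alpha)\ge\beta(\alpha)\qquad\text{and}\qquad Q(p\le\alpha)\ge(1-1/e)\,\beta(\alpha).$$
>
> ii) There is a p-value for $H$ such that, for all $Q\in K$ and $0<\alpha<1$,
> $$Q(p>\alpha)\ \le\ e\,\big(1-\beta(\alpha)\big).$$
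>
> iii) Let $(K_\alpha)_{0<\alpha<1}$ be a nondecreasing family of sets of laws. Suppose that for each $\alpha$ some test of level $\alpha$ has power at least $w$ on $K_\alpha$. Then, for each $\gamma\in(0,1]$, there is a p-value for $H$ such that
> $$Q(p\le e\gamma\alpha)\ge\gamma w\qquad\text{for all }\alpha\text{ and all }Q\in K_\alpha.$$

**Proof**

*I — The logarithmic vote without joint measurability.*

Let $\phi_a$ be any test of level $a$, for $0<a<1$. For $Q\ll\mu$ put
$$m_Q(a)=\inf_{a\le a'<1}E_Q\phi_{a'},$$
a nondecreasing function of $a$. We claim that there is a chain such that
$$E_Q\psi_\alpha\ \ge\ \int_{\alpha/e}^\alpha m_Q(a)\,\frac{da}a\qquad\text{for all }\alpha\text{ and all }Q\ll\mu.\tag{2}$$

Put $[a]_n=2^{-n}\lfloor2^na\rfloor$, $\phi_0=0$ and $m_Q(0)=0$. The family $a\mapsto\phi_{[a]_n}$ satisfies the assumptions of Proposition 2.2.1. The resulting chain verifies
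$$E_Q\psi_\alpha\ge\int_{\alpha/e}^\alpha m_Q([a]_k)\,\frac{da}a$$
for all $Q$, all $\alpha$ and all $k\le n$. By the Annex, one chain verifies this for all $k$. As $k$ grows, $m_Q([a]_k)$ increases to $m_Q(a)$ outside a countable set. This proves (2).

*II — Proof of i).*

Take for $\phi_a$ a maximin test. Then $m_Q\ge\beta$ for $Q\in K$, and (2) gives the first inequality. The second follows by monotonicity if $e\alpha<1$, and is trivial otherwise.

For $a\le\alpha$ the test $(a/\alpha)\phi_\alpha$ has level $a$. So $\beta(a)\ge(a/\alpha)\beta(\alpha)$, and integration gives the third inequality.

*III — Proof of ii).*

By the Annex it suffices to treat finitely many levels $\alpha_1>\dots>\alpha_N$. Let $\phi_t$ be maximin at level $\alpha_t$. The numbers $a_t=1-\beta(\alpha_t)$ are nondecreasing in $t$.

Apply Proposition 2.3.1 to these numbers and to the tests $1-\phi_t$. Call the resulting tests $\chi_1\le\dots\le\chi_N$. For $Q\in K$ and $P\in H$,
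$$E_Q\chi_t\le e\,a_t,\qquad E_P\chi_t\ge\min_{i\ge t}(1-\alpha_i)=1-\alpha_t.$$
The tests $1-\chi_t$ therefore have the required levels, errors and order.

*IV — Proof of iii).*

Take for $\phi_a$ the tests of the assumption. For $Q\in K_\alpha$ we have $m_Q(\alpha)\ge w$. Extend the chain of (2) by $\psi_\alpha=1$ for $\alpha\ge1$. Then $E_Q\psi_{e\alpha}\ge w$. The family $\alpha\mapsto\gamma\psi_{\alpha/\gamma}$ is again a chain, and it has the stated power. ∎

### 3.2 SHARPNESS OF THE CONSTANT.

A p-value need not be built from the optimal tests, and it may use full knowledge of both hypotheses. To obtain a lower bound we construct problems in which every good p-value is nevertheless forced to contain a ballot.

Given $0<a_1<\dots<a_N$ and $\varepsilon>0$ with $\varepsilon\sum a_i\le1/2$, let
$$\Omega=\{*,0,1,\dots,N\},\qquad P(*)=0,\qquad P(i)=\varepsilon a_i\quad(1\le i\le N),$$
and put the remaining mass at $0$. The region $A_t=\{*,t\}$ has probability $\varepsilon a_t$. Any test $x^t$ with $E_Px^t\le C\varepsilon a_t$ satisfies
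$$\sum_{i=1}^Na_i\,x^t(i)\le Ca_t,\qquad x^t(0)\le2C\varepsilon a_N.\tag{3}$$

**Proposition 3.2.1**

> Let $0<a_1<\dots<a_N$ and $0<C<\Gamma(a)$.
>
> i) There are $\varepsilon>0$ and a problem on a finite space, with $H$ simple and $K$ finite, in which no p-value satisfies $\inf_{Q\in K}Q(p\le C\alpha)\ge\beta(\alpha)$ at all the levels $\alpha=\varepsilon a_1,\dots,\varepsilon a_N$.
>
> ii) There is a problem on a finite space, with $H$ finite and $K=\{Q\}$, in which no p-value satisfies $Q(p>\alpha)\le C(1-\beta(\alpha))$ for all $\alpha$.
>
> In particular, neither the level factor $e$ in Proposition 3.1.1 i) nor the error factor $e$ in ii) can be lowered.

**Proof**

*I — The example.*

Let $0<\eta<1$, and put $w_t=\frac12(1-\eta^t/N)$ for $0\le t\le N$. This sequence is increasing. For $1\le j\le N$ define
$$Q_j(*)=w_{j-1},\qquad Q_j(i)=w_i-w_{j-1}\quad(j\le i\le N),$$
and put the remaining mass at $0$. This is possible because the displayed masses add up to at most $\frac12+N\cdot\frac1{2N}=1$.

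We have $Q_j(A_t)=w_t$ if $j\le t$, and $Q_j(A_t)=w_{j-1}\ge w_t$ if $j>t$. Thus $\min_jQ_j(A_t)=w_t$.

*II — A property that no increasing sequence of tests has.*

Suppose that tests $x^1\le\dots\le x^N$ satisfy
$$E_Px^t\le C\varepsilon a_t,\qquad E_{Q_t}x^t\ge w_t\qquad(1\le t\le N).\tag{4}$$
Then, by (3),
$$w_t\ \le\ w_{t-1}+\big(\tfrac12-w_{t-1}\big)\sum_{i\ge t}x^t(i)+2C\varepsilon a_N.$$
Now $w_t-w_{t-1}=(1-\eta)(\frac12-w_{t-1})$ and $\frac12-w_{t-1}\ge\eta^N/(2N)$. Hence
$$\sum_{i\ge t}x^t(i)\ \ge\ \gamma:=1-\eta-4NC\varepsilon a_N\eta^{-N}.\tag{5}$$
Choose $\eta$, then $\varepsilon$, so small that $\gamma\,\Gamma(a)>C$. Then (3) and (5) contradict Proposition 2.3.2. So (4) is impossible.

*III — Conclusion.*

For i), take $H=\{P\}$ and $K=\{Q_1,\dots,Q_N\}$. Part I gives $\beta(\varepsilon a_t)\ge w_t$. The tests of a p-value with the stated property, at the levels $C\varepsilon a_t$, would satisfy (4).

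For ii), exchange the hypotheses. The complement of $A_t$ has level $1-w_t$ on $\{Q_1,\dots,Q_N\}$ and type II error $\varepsilon a_t$ under $P$. Given a p-value with the stated property, let $x^t$ be its probability of accepting at level $1-w_t$. These functions increase with $t$ and would satisfy (4).

The last assertion follows from $\sup_a\Gamma(a)=e$. ∎

Together with Proposition 2.3.1, this shows that $\Gamma(a)$ is the exact worst-case level factor for $N$ levels in prescribed ratios.

In this example the powers $w_t$ are very close to one another. The next proposition shows that for growing alternatives the obstruction persists when a fixed fraction of the power is given up.

**Proposition 3.2.2**

> Let $0<\gamma\le1$ and $0<C<e\gamma$. There is a problem on a finite space, with $H$ simple and satisfying the assumption of Proposition 3.1.1 iii), in which no p-value has $Q(p\le C\alpha)\ge\gamma w$ for all $\alpha$ and all $Q\in K_\alpha$. When $\gamma=1$, the power $w$ can be any prescribed number in $(0,1)$.

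**Proof**

Choose $a$ with $\gamma\,\Gamma(a)>C$. If $\gamma<1$, take $w=1/(N+1)$. Put $\delta=\min(w,(1-w)/N)$, so that $\gamma=1$ or $\delta=w$. For $1\le j\le N$ define
$$S_j(*)=w-\delta,\qquad S_j(i)=\delta\quad(j\le i\le N),$$
with the remaining mass at $0$.

Let $H=\{P\}$ and $K_\alpha=\{S_j:\varepsilon a_j\le\alpha\}$. Since $S_j(A_t)=w$ for $j\le t$, the assumption of Proposition 3.1.1 iii) holds.

A p-value with the stated property would give tests $x^1\le\dots\le x^N$ with
$$E_Px^t\le C\varepsilon a_t,\qquad E_{S_t}x^t\ge\gamma w.\tag{6}$$
By (3),
$$\gamma w\le w-\delta+\delta\sum_{i\ge t}x^t(i)+2C\varepsilon a_N.$$
Since $\gamma=1$ or $\delta=w$, this gives $\sum_{i\ge t}x^t(i)\ge\gamma-2C\varepsilon a_N/\delta$. For small $\varepsilon$ this contradicts Proposition 2.3.2. So (6) is impossible. ∎

For growing alternatives the trade-off is thus completely determined: the fraction $\gamma$ of the power can always be kept if and only if the level factor is at least $e\gamma$.

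### 3.3 EXAMPLE.

In Gaussian signal detection, the factor $e$ gives a bound on the power lost at an unchanged level. The bound depends on neither the dimension nor the alternative. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 3.3.1**

> Let $H=\{N(0,I_d)\}$, and let $K$ be any nonempty set of laws $N(\theta,I_d)$. The p-value of Proposition 3.1.1 i) satisfies
> $$Q(p\le\alpha)\ \ge\ \beta(\alpha)-\frac1{5z_\alpha}\qquad(Q\in K,\ 0<\alpha<1/2).$$

**Proof**

Write $G=N(0,I_d)$. Ehrhard's inequality [Ehr.] states that, for convex sets $A,B$ of positive measure and $0<\lambda<1$,
$$\Phi^{-1}\big(G(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(G(A))+(1-\lambda)\Phi^{-1}(G(B)).$$
We use it to reduce a log-convex likelihood ratio to one dimension, as in [GozM].

Let $M$ be a finite mixture of laws of $K$, and let $L=dM/dG$. The function $\log L$ is convex. Let $k(z)$ be its quantile of order $\Phi(z)$ under $G$. Ehrhard's inequality, applied to the sublevel sets of $\log L$, shows that $k$ is convex.

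The Neyman–Pearson power against $M$ is
$$\beta_M(\alpha)=\int_{z_\alpha}^\infty g(z)\,dz,\qquad g=e^k\,\Phi',\qquad\int_{\mathbb R}g=1.$$
If $\ell$ is a subgradient of $k$ at $z$, then
$$1\ \ge\ g(z)\int_{\mathbb R}e^{(\ell-z)h-h^2/2}\,dh\ \ge\ \sqrt{2\pi}\,g(z).$$
So $\beta_M$, as a function of $z_\alpha$, is Lipschitz with constant $1/\sqrt{2\pi}$.

We have $\beta=\inf_M\beta_M$. For finite $K$ this is the minimax theorem, and the Annex extends it to any $K$. Hence $\beta$ has the same Lipschitz constant.

For $a\le\alpha$, the derivative of $z_a$ with respect to $-\log a$ is $a/\Phi'(z_a)\le1/z_a\le1/z_\alpha$. It follows that
$$\beta(\alpha e^{-s})\ge\beta(\alpha)-\frac s{z_\alpha\sqrt{2\pi}}\qquad(s\ge0).$$
Average over $s\in[0,1]$ and use $2\sqrt{2\pi}>5$. ∎

## 4–COMPATIBLE VOTES ON NESTED HYPOTHESES.

### 4.1 ONE LEVEL.

Let $(H_c)_{c\in\mathbb R}$ be a nondecreasing family of hypotheses. The main example is $H_c=\{P:\tau(P)\le c\}$ for a real functional $\tau$, with any nuisance parameters. Neighbourhoods of a law, indexed by their radius, are another. We fix a nonempty alternative $K$, which does not depend on $c$.

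**Definition 4.1.1**

> We write $b(c,\alpha)$ for the smallest value of $\sup_{Q\in K}E_Q(1-\phi)$ among tests $\phi$ of level $\alpha$ on $H_c$.
>
> Tests $(\psi_c)$ are *compatible* if they are pointwise nonincreasing in $c$. A family of p-values $(p_c)$ is *compatible* if it is pointwise nondecreasing in $c$.

This is the monotonicity requirement in Morel's notion of compatible votes (cf. [Mor.], §5.2). We do not impose his continuity requirements. The function $b$ is nondecreasing in $c$ and nonincreasing in $\alpha$.

**Proposition 4.1.1**

> Let $0<\alpha<1$. In a dominated model there are compatible tests $\psi_c$, of level $\alpha$ on $H_c$, such that
> $$E_Q(1-\psi_c)\le e\,b(c,\alpha)\qquad(c\in\mathbb R,\ Q\in K).$$
> For each $\alpha$, no smaller constant works in all problems, even with a finite sample space and $K$ simple.

**Proof**

*I — Existence.*

By the Annex it suffices to treat $c_1<\dots<c_N$. Let $\phi_t$ attain $a_t=b(c_t,\alpha)$. Apply Proposition 2.3.1 to these numbers and to the tests $1-\phi_t$, obtaining $\chi_1\le\dots\le\chi_N$. For $Q\in K$ we have $E_Q\chi_t\le ea_t$.

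A law $P\in H_{c_t}$ belongs to $H_{c_i}$ for all $i\ge t$. So $E_P\chi_t\ge1-\alpha$. The tests $1-\chi_t$ are as required.

*II — Sharpness.*

Let $C<e$. Take the example of Proposition 3.2.2 with $\gamma=1$ and $w=1-\alpha$. Put $H_c=\{S_j:j\le c\}$ and $K=\{P\}$.

The complement of $A_t$ shows that $b(t,\alpha)\le\varepsilon a_t$. If compatible tests achieved the factor $C$, the tests $x^t=1-\psi_t$ would increase with $t$ and satisfy (6). We have seen that this is impossible. ∎

When $H_c=\{\tau\le c\}$, the set $\{c:U\ge\psi_c\}$ is a half-line that contains the true value of $\tau$ with probability at least $1-\alpha$. Every confidence half-line of this form yields tests of level $\alpha$ of the $H_c$. At a chosen alternative $Q$, our bound therefore covers each false value with probability at most $e$ times that of the best bound designed for that value alone.

### 4.2 ALL LEVELS.

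The two votes can be held one after the other, because the weights of the second depend only on the levels.

**Proposition 4.2.1**

> In a dominated model there are compatible p-values $p_c$ for the hypotheses $H_c$ such that
> $$Q(p_c>e\alpha)\le e\,b(c,\alpha)\qquad(c\in\mathbb R,\ 0<\alpha<1,\ Q\in K).$$

**Proof**

Only $\alpha<1/e$ needs attention. Take $c_1<\dots<c_m$ and $\alpha_1<\dots<\alpha_N<1/e$.

For each $i$, Proposition 4.1.1 provides tests $\phi_{1,i}\ge\dots\ge\phi_{m,i}$. The test $\phi_{k,i}$ has level $\alpha_i$ on $H_{c_k}$ and type II error at most $e\,b(c_k,\alpha_i)$ on $K$.

Take the ballot of Proposition 2.3.1 i) for $(\alpha_1,\dots,\alpha_N)$, and put
$$\psi_{k,t}=\max_{s\le t}\sum_iv_i^s\,\phi_{k,i}.$$
These tests are nondecreasing in $t$. They are nonincreasing in $k$, since the same ballot serves for every $k$.

The test $\psi_{k,t}$ has level $e\alpha_t$ on $H_{c_k}$. Its type II error on $K$ is at most
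$$\max_{i\ge t}\,e\,b(c_k,\alpha_i)=e\,b(c_k,\alpha_t).$$

The Annex gives tests with these properties for all $(c,\alpha)\in\mathbb R\times(0,1/e)$. For each $c$ they form a chain indexed by $e\alpha$, and these chains decrease as $c$ grows. Formula (1) turns them into compatible p-values. ∎

In the preceding results, one of the two errors could always be left untouched. This is no longer possible.

**Proposition 4.2.2**

> Let $C\ge1$. For each of the following requirements there is a problem on a finite space in which no compatible p-values satisfy it for all $c$, all $\alpha$ and all $Q\in K$:
>
> i) $Q(p_c>C\alpha)\le b(c,\alpha)$;
>
> ii) $Q(p_c>\alpha)\le C\,b(c,\alpha)$.

**Proof**

In both cases $\Omega=\{*,0,1,\dots,N\}$, and any mass not specified is placed at $0$.

*I — Requirement i).*

Take $N>2C$, $\delta=(N+1)^{-2}$ and $\alpha=\delta/(4C)$. Put $w_t=(N+1-t)\delta$. Let $P(i)=\alpha$ for $1\le i\le N$, so that $P(0)\ge1/2$. The hypothesis $H_c$ consists of $P$ and the unit masses at the points $i\in\{1,\dots,N\}$ with $i<c$. The alternative consists of $Q_1,\dots,Q_N$, where
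$$Q_j(*)=w_{j+1},\qquad Q_j(i)=w_i-w_{j+1}\quad(1\le i\le j).$$
These masses add up to at most $N(N+1)\delta<1$.

The region $\{*,t\}$ has level $\alpha$ on $H_t$ and probability at least $w_t$ under each $Q_j$. Hence $b(t,\alpha)\le1-w_t$.

Suppose that i) holds, and let $x^t$ be the test of $p_t$ at level $C\alpha$. Its values at $0,1,\dots,t-1$ are at most $2C\alpha=\delta/2$. Its power under $Q_t$ then gives
$$w_t\le w_{t+1}+\delta\,x^t(t)+\delta/2,$$
so $x^t(t)\ge1/2$. By compatibility $x^1\ge x^t$ for all $t$. Thus $E_Px^1\ge N\alpha/2>C\alpha$, a contradiction.

*II — Requirement ii).*

Put $\lambda=3C^2/N$, with $N$ so large that $2\lambda e^{6C^2}\le1$. Let
$$\alpha_j=e^{-7C^2}(1+2\lambda)^{j-1}\qquad(1\le j\le N+1).$$
Then $\alpha_j\le\alpha_1e^{6C^2}<1$, and $2\lambda\alpha_j\le\alpha_1$. For $1\le j\le N$ define
$$P_j(*)=\alpha_j,\qquad P_j(j)=2\lambda\alpha_j,$$
and let $H_c=\{P_j:j\le c\}$. The alternative is the single law
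$$Q(*)=q:=\frac1{1+3C},\qquad Q(j)=\frac{\lambda q}C\quad(1\le j\le N).$$

The region $\Omega\setminus\{0,j\}$ has probability $\alpha_{i+1}\le\alpha_j$ under $P_i$ for $i<j$, and probability $\alpha_j$ under $P_j$. Hence $b(j,\alpha_j)\le\lambda q/C$. The region $\{1,\dots,N\}$ has level $\alpha_1$ on $H_N$. Hence $b(N,\alpha_1)\le q$.

Suppose that ii) holds, and let $x^j$ be the test of $p_j$ at level $\alpha_j$. Its type II error is at most $\lambda q$, so $x^j(*)\ge1-\lambda$. Its level under $P_j$ then forces $x^j(j)\le1/2$.

By compatibility, the test of $p_N$ at level $\alpha_1$ lies below every $x^j$. Its type II error is therefore at least
$$\frac N2\cdot\frac{\lambda q}C=\frac{3Cq}2>C\,b(N,\alpha_1),$$
a contradiction. ∎

## 5–TWO FURTHER REQUIREMENTS.

### 5.1 NO RANDOMIZATION.

A p-value is *nonrandomized* if it does not depend on $U$. We compare it with nonrandomized tests, that is, with rejection regions. No domination is needed here.

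**Proposition 5.1.1**

> i) For $0<a<1$ let $R_a$ be a region of level $a$ on $H$. There is a nonrandomized p-value for $H$ such that, for every law $Q$ and every $\alpha\in(0,1)$,
> $$Q(p\le4\alpha)\ge\inf_{\alpha\le a<1}Q(R_a).$$
>
> ii) Let $0<C<4$. There is a problem on a finite space, with $H$ simple, in which no nonrandomized p-value attains at level $C\alpha$, for all $\alpha$, the maximin power of the regions of level $\alpha$.

**Proof**

i) Put
$$p(\omega)=\inf\{2^{1-j}:j\ge1,\ \omega\in R_{2^{-j}}\},\qquad\inf\emptyset=1.$$
For $0<\alpha<1$, the event $\{p\le\alpha\}$ is the union of the $R_{2^{-j}}$ with $2^{-j}\le\alpha/2$. Its probability under $H$ is at most $\alpha$.

For $\alpha<1/4$, choose $j$ with $\alpha\le2^{-j}<2\alpha$. Then $R_{2^{-j}}\subset\{p\le4\alpha\}$. For $\alpha\ge1/4$ there is nothing to prove.

ii) Choose $r>1$ with $C'=Cr<4$. Use the example of Proposition 3.2.1 i) with $a_t=r^t$, $\eta=1/2$, and $\varepsilon$ so small that the number $\gamma$ of (5) is positive. The derivation of (5) is valid for every $C$.

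A nonrandomized p-value with the stated property satisfies (4). By (3) and (5), it gives sets $B_1\subset\dots\subset B_N\subset\{1,\dots,N\}$ such that $B_t$ contains an index at least $t$ and
$$\sum_{i\in B_t}r^i\le Cr^t.$$

Start from $t_1=1$. Choose $i_k\in B_{t_k}$ with $i_k\ge t_k$, and put $t_{k+1}=i_k+1$. Stop at the step $J$ where $i_J=N$. Let $s_0=0$ and $s_k=r^{i_1}+\dots+r^{i_k}$. The indices $i_1,\dots,i_k$ are distinct elements of $B_{t_k}$, so
$$s_1\le C',\qquad s_{k+1}\le C'(s_k-s_{k-1})\quad(1\le k<J).$$

For $k\ge2$ the ratios $y_k=s_k/s_{k-1}$ exceed $1$. They satisfy $y_2\le C'$ and
$$y_{k+1}\le C'\Big(1-\frac1{y_k}\Big)\le\frac{C'}4\,y_k.$$
Hence $J$ is bounded by a number $J_0$ depending only on $C'$. Then $r^N\le s_J\le4^{J_0}$, which is false for large $N$. ∎

### 5.2 EXACT UNIFORMITY.

Our p-values may be conservative. Morel's vote at the boundary is neutral, with mean $1/2$, because it is the average of an exactly uniform randomized p-value. Conditions for the existence of exactly uniform p-values with nontrivial power under composite hypotheses are given in [ZhaR].

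One might hope that tests with exact size under every null law could be combined into such a p-value at a bounded cost. This fails with four sample points and two levels, even if both errors may be inflated.

**Proposition 5.2.1**

> Let $C\ge1$ and $0<\varepsilon<1/(5C)$. On a space of four points there are two null laws and one alternative $Q$ with the following properties.
>
> a) One region has probability exactly $\varepsilon^2$ under both null laws, and power $1-\varepsilon$. Another has probability exactly $\varepsilon$ under both null laws, and power $1-\varepsilon^2$.
>
> b) If a p-value is uniform under both null laws and $Q(p>C\varepsilon)\le C\varepsilon^2$, then $Q(p\le C\varepsilon^2)\le4C\varepsilon$.

**Proof**

Take $\Omega=\{0,1\}^2$ and the following laws.

| | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| $P'$ | $1-\varepsilon-\varepsilon^2$ | $\varepsilon^2$ | $\varepsilon$ | $0$ |
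| $P''$ | $1-\varepsilon$ | $0$ | $\varepsilon-\varepsilon^2$ | $\varepsilon^2$ |
| $Q$ | $0$ | $\varepsilon^2$ | $\varepsilon$ | $1-\varepsilon-\varepsilon^2$ |

The regions $\{10,11\}$ and $\{01,11\}$ prove a).

A test $\psi$ has the same mean under $P'$ and $P''$ if and only if
$$\psi(00)+\psi(11)=\psi(10)+\psi(01).\tag{7}$$
Let $\psi'\le\psi$ be the tests of the p-value at the levels $C\varepsilon^2$ and $C\varepsilon$. Both satisfy (7).

The assumption on the type II error gives $1-\psi(01)\le C\varepsilon$. The level under $P''$ gives $\psi(00)\le2C\varepsilon$. So (7) yields
$$\psi'(10)\le\psi(10)\le3C\varepsilon.$$
The level of $\psi'$ under $P'$ gives $\psi'(01)\le C\varepsilon$. Applying (7) to $\psi'$, we get $\psi'(11)\le4C\varepsilon$. Thus $\psi'\le4C\varepsilon$ on the support of $Q$. ∎

As $\varepsilon$ tends to $0$, an exactly uniform p-value that comes within the factor $C$ of the second region has power tending to $0$ at level $C\varepsilon^2$. The first region, of level $\varepsilon^2$, has power tending to $1$.

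## ANNEX.

The following lemma combines the usual weak compactness of tests (cf. [LehR]) with a choice of versions that preserves order.

**Lemma**

> Let $\mu$ be a nonzero $\sigma$-finite complete measure, and let $T$ be a partially ordered set. Consider any collection of constraints $E_P\psi_t\le r$ or $E_P\psi_t\ge r$, with $t\in T$, $P\ll\mu$ and $r\in\mathbb R$.
>
> Suppose that, for every finite $T'\subset T$, any finitely many of the constraints concerning $T'$ can be met by tests that are nondecreasing along $T'$. Then all the constraints can be met by tests $(\psi_t)_{t\in T}$ such that $\psi_s\le\psi_t$ everywhere whenever $s\le t$.

**Proof**

Replace $\mu$ by an equivalent probability. The set
$$B=\{\psi\in L^\infty(\mu):0\le\psi\le1\}$$
is weak-* compact, so $B^T$ is compact. Each constraint defines a closed subset of $B^T$. So does each relation "$\psi_s\le\psi_t$ almost everywhere". These closed sets have the finite intersection property, hence a common point.

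The lifting theorem [Mah.] provides, on a complete probability space, a linear and order-preserving choice of a bounded measurable representative for each element of $L^\infty$, which leaves constants unchanged. Apply it to each coordinate of the common point. ∎

## BIBLIOGRAPHY

[Bla.] H. Blaker. Confidence curves and improved exact confidence intervals for discrete distributions. *Canad. J. Statist.*, 28, p. 783-798, 2000.

[ChrK] M. Chrobak, C. Kenyon, J. Noga, N.E. Young. Incremental medians via online bidding. *Algorithmica*, 50, p. 455-478, 2008.

[Ehr.] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, p. 281-301, 1983.

[GozM] N. Gozlan, M. Madiman, C. Roberto, P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. *Zap. Nauchn. Sem. POMI*, 457, 2017.

[HubS] P.J. Huber, V. Strassen. Minimax tests and the Neyman-Pearson lemma for capacities. *Ann. Statist.*, 1, p. 251-263, 1973.

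[IngS] Yu.I. Ingster, I.A. Suslina. *Nonparametric goodness-of-fit testing under Gaussian models.* Springer, New York, 2003.

[LehR] E.L. Lehmann, J.P. Romano. *Testing statistical hypotheses (third edition).* Springer, New York, 2005.

[Mah.] D. Maharam. On a theorem of von Neumann. *Proc. Amer. Math. Soc.*, 9, p. 987-994, 1958.

[MilC] C.H. Miles, A. Chambaz. Optimal tests of the composite null hypothesis arising in mediation analysis. arXiv:2107.07575, 2021.

[Mor.] G. Morel. *Expertises : procédures statistiques d'aide à la décision.* LAST, Université de Tours, 1997; arXiv, 2006.

[RamM] A. Ramdas, T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

[SchH] T. Schweder, N.L. Hjort. *Confidence, likelihood, probability.* Cambridge University Press, 2016.

[VovW] V. Vovk, R. Wang. Combining p-values via averaging. *Biometrika*, 107, p. 791-808, 2020.

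[ZhaR] Z. Zhang, A. Ramdas, R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. arXiv:2305.16539, 2023.
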